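# A Short Proof that Predicate Invention is Useless in Function-Free Horn Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stahl (1995) showed that if a learning problem has no solution in function-free Horn logic, then inventing predicates does not give it one. Her proof alternates resolution with a procedure that reduces the number of variables, and unfolds the result.

We give a proof by one induction on a proof tree. The tree is cut at the atoms of the original vocabulary, and each piece is read as a clause. The resulting program introduces no constants and makes the same predictions as the program with invented predicates. The same argument proves Stahl's theorem on constrained clauses.

**Keywords:** Inductive Logic Programming, Predicate Invention, Function-Free Horn Logic, Forgetting.

## 1. Introduction

A system for *Inductive Logic Programming (ILP)* searches a hypothesis language for a program that, together with background knowledge, accounts for given examples. When the search fails, the system may resort to *predicate invention (PI)* and enlarge its vocabulary. Stahl (1994; 1995) asked for which languages this can turn failure into success. Her main result is that it cannot do so in function-free Horn logic (Stahl, 1995, Theorem 4). She proves the same for function-free constrained clauses (her Theorem 2).

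For finitely many examples one could simply list the positive ones as facts, but Stahl rules out such trivial definitions. The task is to remove the invented predicates from a hypothesis while keeping its power to generalize. Her proof, the only one we know, closes the definitions of the new predicates under resolution, modulo θ-subsumption. To make this terminate, it rewrites the clauses after every round so that they have boundedly many variables. The rewriting rests on a separate theorem about SLD-proofs, credited to Reinhardt, and on the subsumption theorem when examples contain unknown constants. The non-recursive part of the closure must then be shown equivalent to the original definitions, and is finally unfolded into the remaining clauses.

Our proof needs none of these steps. We take the consequences of the hypothesis that use only the original predicates and $k$ variables, and check directly that they suffice.

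The ingredients have a history. Removing symbols by keeping all consequences in the smaller vocabulary is a standard form of *forgetting*; see Lin & Reiter (1994) for the subject and Delgrande & Wang (2014) for this definition in propositional programs. Wang et al. (2018) characterize forgetting for first order rules by unfolding, and show that its result need not be expressible in the rule language. Proof trees are textbook material (Abiteboul et al., 1995, Chapter 12), and trees over a bounded set of variables appear in Chaudhuri & Vardi (1992). Exchanging constants and variables to test whether a program entails a rule is familiar from Sagiv (1988). Our contribution is to combine these ideas into a direct proof of Stahl's theorems.

Section 2 fixes the setting and Section 3 contains the proofs. Section 4 explains in what sense the constructed program is non-trivial, and shows that one stricter reading of non-triviality would make the theorems false.

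## 2. Definitions

A *program* is a finite set of Horn clauses $A \leftarrow A_1, \dots, A_m$, whose bodies are sets of atoms. A goal clause is written with the head $\bot$, a false atom that belongs to every vocabulary and occurs in no body. All atoms are *function-free*: their arguments are variables or constants.¹

For finite sets $P$ of predicates and $F$ of constants, the function-free language $L$ consists of all programs over $P$ and $F$. A *learning problem* $(E^\oplus, E^\ominus, B, L)$ adds a background program $B$ and two sets of ground atoms over the predicates of $P$ and $B$. A *solution* is a program $H \in L$ such that $B \cup H$ entails every atom of $E^\oplus$ and none of $E^\ominus$. The background may be recursive and may use symbols outside $L$. The example sets may be infinite and may contain constants that occur nowhere else.

PI replaces $P$ by a finite set $P' \supseteq P$, and thereby $L$ by a language $L'$. The predicates in $P' - P$ are *new*: they occur neither in $B$ nor in the examples. An atom is *old* if it does not have a new predicate. In particular, $\bot$ is old.

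A *proof tree* from a program $T$ is a finite tree of ground atoms in which every node, with its children as body, is an instance of a clause of $T$. We call this instance the *step* at the node. We need only the following classical fact (van Emden & Kowalski, 1976).

$(*)$ *Let $D$ be a non-empty set of constants containing those of $T$ and of a ground atom $e$. If $T \models e$, then $e$ or $\bot$ is the root of a proof tree from $T$ with constants in $D$.*

Indeed, otherwise the roots of all such trees would form a Herbrand model of $T$ over $D$ in which $e$ is false.

## 3. Uselessness of PI in Function-Free Languages

### 3.1. Function-Free Horn Logic

**Definition.** For $H' \in L'$, let $H_k$ be the set of all Horn clauses over $P$ that are entailed by $H'$ and whose arguments are constants of $H'$ or variables among $X_1, \dots, X_k$.

Only finitely many atoms can be written with these symbols. So $H_k$ is finite and belongs to $L$.²

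**Example:** Stahl illustrates her construction with the program

$$\begin{aligned} H':\quad reaches\_final(Z,X,Y) &\leftarrow edge(Z,X),\ newp(X,Y)\\ newp(X,Y) &\leftarrow edge(X,Y),\ newp(Y,X)\\ newp(X,Y) &\leftarrow final(X). \end{aligned}$$

A proof of $reaches\_final(a,b,c)$ may pass through $newp(b,c)$ and $newp(c,b)$ and arrive at the old atoms $edge(a,b)$, $edge(b,c)$ and $final(c)$. Keeping the old atoms and writing variables for the constants gives

$$reaches\_final(X_1,X_2,X_3) \leftarrow edge(X_1,X_2),\ edge(X_2,X_3),\ final(X_3).$$

This clause is in $H_3$ and does the work of the three steps at once. □

The general proof does the same.

**THEOREM 1** *Let $H' \in L'$ and $k \ge 1$. For every background program $B$ and old ground atom $e$ that together contain at most $k$ constants,*

$$B \cup H_k \models e \iff B \cup H' \models e .$$

*Consequently (Stahl's Theorem 4), a learning problem with no solution in $L$ has no solution in any extension $L'$ by finitely many new predicates.*

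**Proof:** '⇒': $H'$ entails every clause of $H_k$.

'⇐': Let $D$ consist of the constants of $B$, $H'$ and $e$, or of one arbitrary constant if there are none. At most $k$ members of $D$ are absent from $H'$. By $(*)$ there is a proof tree from $B \cup H'$ over $D$ with root $e$ or $\bot$. It suffices to show that $B \cup H_k \models A$ for every old node $A$. We use induction on the height of $A$.

If the step at $A$ comes from $B$, the children of $A$ are old, and the claim follows from the induction hypothesis.

Otherwise, follow every branch downwards from $A$, stopping at the next old node if there is one. Let $A_1, \dots, A_m$, $m \ge 0$, be the old nodes reached. The piece of the tree traversed derives $A$ from $A_1, \dots, A_m$ by steps at $A$ and at nodes with new predicates. All these steps come from $H'$, since $B$ contains no new predicate. In particular, the old atoms $A, A_1, \dots, A_m$ are over $P$.

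Throughout the piece, replace the constants absent from $H'$ by distinct variables among $X_1, \dots, X_k$, and mark the resulting atoms with a tilde. Each step is still an instance of its clause, because that clause mentions none of the replaced constants. Chaining the steps shows that $H'$ entails

$$\tilde A \leftarrow \tilde A_1, \dots, \tilde A_m ,$$

so this clause is in $H_k$. It has $A \leftarrow A_1, \dots, A_m$ as an instance, and $B \cup H_k$ entails each $A_i$ by induction. Hence $B \cup H_k \models A$.

For the last assertion, let $n$ be the number of constants in $B$, let $r$ bound the arities of the examples, and put $k = \max(1, n + r)$. The equivalence then holds for every example. So if $H'$ is a solution in $L'$, then $H_k$ is a solution in $L$. ■

Recursion among the new predicates needs no special treatment, since it only makes the pieces larger. Monadic Horn logic is covered by taking $P$ to consist of unary predicates. The variable bound on which the original proof depends (Stahl's Theorem 6) becomes a consequence: take $P' = P$, $B = \emptyset$ and $k = |F|$.

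### 3.2. Function-Free Constrained Clauses

A clause is *constrained* if every variable of its body occurs in its head. Let $H_k^c$ be the set of constrained clauses in $H_k$.

**THEOREM 2** *If all clauses of $H'$ are constrained, the equivalence of Theorem 1 holds with $H_k^c$ in place of $H_k$. Consequently (Stahl's Theorem 2), a learning problem with no constrained solution in $L$ has no constrained solution in $L'$.*

**Proof:** An instance of a constrained clause is constrained. So in each renamed piece of the previous proof, the variables of a node occur in its parent, and hence in $\tilde A$. The clause $\tilde A \leftarrow \tilde A_1, \dots, \tilde A_m$ therefore lies in $H_k^c$. The rest of the proof is unchanged. ■

A constrained clause has no more variables than its head has arguments. Up to renaming, $H_k^c$ thus stops growing when $k$ reaches the largest arity in $P$, and a single program serves for all background programs.

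## 4. Non-Triviality of the Constructed Program

The construction does not memorize examples. The examples and the background enter the definition of $H_k$ only through the number $k$. A ground fact belongs to $H_k$ only if $H'$ entails it without any background. Every constant of $H_k$ occurs in $H'$, so if $H'$ names no individual, neither does $H_k$.

Moreover, $H_k$ generalizes exactly as $H'$ does. If $H'$ was learned from training examples, then $H_k$ gives the same answer on every held-out example, even one with unknown constants. This remains true if $B$ is exchanged for any other background with at most as many constants. A list of the positive examples, or of the least model, has no such property. The same remarks apply to $H_k^c$.

Stahl also discusses *reduced* hypotheses, from which no clause or literal can be deleted without losing completeness or consistency. Relative to the examples of the learning problem, this costs nothing: delete clauses and literals from $H_k$ for as long as the result is a solution.

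In her Section 2, however, she suggests a cross-validation mechanism, which she regards as provisional. There a hypothesis is reduced relative to the *training* examples alone and must then pass the test examples. Her elimination proofs do not check that this property is preserved, and we do not claim it. In fact no proof can do so, because both theorems become false if the property is made part of the definition of a solution.

**Example:** Let $P = \{p/1, q/1\}$, $F = \{a,b,c,d\}$ and $B = \{p(c), q(d)\}$. The positive training examples are $p(a), p(b), q(a)$, and the negative ones are $p(d), q(c)$. The only test example is the positive example $q(b)$. The constrained program

$$p(X) \leftarrow newp(X), \qquad q(X) \leftarrow newp(X), \qquad newp(a), \qquad newp(b)$$

is correct on all examples. It is also reduced relative to the training examples: deleting a clause loses a positive one, and deleting a literal makes a negative one follow. No $H \in L$ has both properties.

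**Proof:** Suppose $H$ has both. Then $B \cup H$ is satisfiable, and its least Herbrand model is

$$M = \{p(a), p(b), p(c), q(a), q(b), q(d)\}.$$

For $t \in \{a,b\}$, let $C \in H$ be the clause used at the root of a smallest proof tree of $q(t)$. Suppose its head is $q(X)$. By minimality $q(X)$ is not in the body, so the only body atom that can contain $X$ is $p(X)$. Binding $X$ to $c$ instead of $t$, with the other bindings unchanged, then derives the negative example $q(c)$.

So the head of $C$ is $q(t)$ itself. Deleting a body literal of $C$ would strengthen $H$ and leave $M$ a model, and so would not affect any example. As $H$ is reduced, $C$ is the fact $q(t)$. By symmetry, $H$ also contains the facts $p(a)$ and $p(b)$. But then the fact $q(b)$ is redundant for the training examples, a contradiction. □

## 5. Conclusions

The uselessness of PI in function-free Horn logic comes down to one observation. The part of a proof between an old atom and the next old atoms below it can be replaced by a single clause in the old vocabulary. With boundedly many constants, finitely many such clauses suffice, and they are constrained if the hypothesis is.

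As in Stahl's work, the result concerns the existence of a solution. The program $H_k$ may be far larger than $H'$, and in the unconstrained case $k$ grows with the background. PI can therefore still be valuable for compressing a hypothesis, or for learning one that is to serve for backgrounds of unbounded size.

## Notes

1. Function symbols may also be allowed in $B$ and the examples, provided that $E^\oplus$ is finite or $H'$ is constrained. In $(*)$, use the Herbrand universe for $D$. In each piece, replace the distinct argument terms other than constants of $H'$ by distinct variables. The steps remain instances of clauses of $H'$ because $H'$ is function-free. If $E^\oplus$ is finite, fix one proof tree for each positive example and let $k$ bound the number of argument terms in these trees. If $H'$ is constrained, let $k$ be the largest arity in $P$. Consistency again follows from $H' \models H_k$.
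2. A definite program entails no goal clause, so $H_k$ is definite if $H'$ is. The theorems therefore also hold for languages of definite programs.
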